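# Polynomial-Time Learnability of Gaussians with Flexible Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian kernels with one free variance per coordinate are known to be statistically learnable, but choosing the variances is a nonconvex problem in as many variables as the dimension $n$. We show that these kernels are also computationally learnable, with no assumption on the input distribution. Suppose the regression function has norm at most $B$ for some unknown choice of variances. It can then be learned to accuracy $\varepsilon$ in time $n^{\mathrm{polylog}(B/\varepsilon)}$ under bounded noise of constant variance, and in time $n^{\mathrm{poly}(B/\varepsilon)}$ under arbitrary bounded noise. The main tool is a structure theorem: under every distribution, such a function is close to a low-order function on some coordinate box with few sides and substantial mass. Statistical query lower bounds show that quasi-polynomial time is necessary, and that both results fail if the Gaussians may also be rotated.

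**Keywords:** Gaussian kernel, flexible variances, learning the kernel, computational learning theory, boosting, statistical queries

## 1. Introduction

Take the input space $X=\mathbb R^n$ with $n\ge2$ and an output space $Y\subseteq\mathbb R$. A learner receives independent samples $\mathbf z$ from an unknown Borel probability measure $\rho$ on $Z=X\times Y$, with marginal $\rho_X$. It must produce a function $f_{\mathbf z}$ whose error $\mathcal E(f)=\int_ZV(y,f(x))\,d\rho$ is small for a given loss $V$. For the least square loss, the excess error is the squared $L^2_{\rho_X}$ distance to the regression function $f_\rho(x)=\int_Yy\,d\rho(y|x)$.

When the scale and relevance of the coordinates are unknown, a standard choice of kernels is

$$K^\sigma(x,x')=\exp\Big\{-\sum_{i=1}^n\frac{(x_i-x_i')^2}{\sigma_i^2}\Big\},\qquad\sigma\in(0,\infty)^n.$$

Let $\mathcal H_{K^\sigma}$ be the reproducing kernel Hilbert space of $K^\sigma$, and put

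$$\mathcal H=\bigcup_\sigma\{f\in\mathcal H_{K^\sigma}:\|f\|_{K^\sigma}\le1\}.$$

Ying and Zhou (2007) proved that $\mathcal H$ is a uniform Glivenko-Cantelli class, and derived learning rates for the scheme that minimizes the regularized empirical error jointly over $f$ and $\sigma$. Sharper statistical bounds followed (Srebro and Ben-David, 2006; Ying and Campbell, 2010; Hang and Steinwart, 2018).

These results leave open whether learning is feasible when $n$ is large. A grid over $\sigma$ has size exponential in $n$, and gradient methods (Chapelle et al., 2002) have no global guarantee. Recent analyses of learned metrics describe global minimizers or convergence to critical points (Chen et al., 2023; Huang et al., 2025).

Nor can $\mathcal H$ be replaced by a linear space of moderate dimension. On $\{-1,1\}^n$ its closure contains every conjunction, so a linear space approximating it uniformly within a small constant has dimension $2^{\Omega(\sqrt n)}$ (Klivans and Sherstov, 2010). We know of no earlier distribution-free regression algorithm for $\mathcal H$ that is polynomial in $n$, even at fixed accuracy and without noise.

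### 1.1 Efficient Learning with Flexible Variances

Our first goal is to give such algorithms. Arithmetic operations, comparisons, and evaluations of $V$ and of a subgradient have unit cost. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. Throughout, $B\ge1$ and $0<\varepsilon\le1/2$ are given to the algorithm.

**Definition 1** *A loss $V:Y\times\mathbb R\to\mathbb R_+$ is normalized if it is convex and 1-Lipschitz in its second variable and $V(y,0)\le1$. The uniform error of $f$ is*

$$\mathcal E_\infty(f)=\operatorname*{ess\,sup}_{x\sim\rho_X}\int_YV(y,f(x))\,d\rho(y|x).$$

**Theorem 2** *Let $V$ be normalized. There is an algorithm with sample size $n^{C\log^3(B/\varepsilon)}$ and running time $n^{C\log^6(B/\varepsilon)}$ such that, for every $\rho$,*

$$\mathbb E\big[\mathcal E(f_{\mathbf z})\big]\le\inf_{f\in B\mathcal H}\mathcal E_\infty(f)+\varepsilon.$$

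For regression with $f_\rho\in B\mathcal H$ and constant noise variance, this yields the smallest possible error up to $\varepsilon$ (Example 1). The next theorem lets the noise depend arbitrarily on $x$.

**Theorem 3** *There is an algorithm with running time $n^{(B/\varepsilon)^C}$ and the following property. If $|y|\le1$ almost surely and $\|f_\rho-f\|_{L^\infty_{\rho_X}}\le\varepsilon/104$ for some $f\in B\mathcal H$, then*

$$\mathbb E\big[\|f_{\mathbf z}-f_\rho\|^2_{L^2_{\rho_X}}\big]\le\varepsilon.$$

Neither algorithm estimates $\sigma$, and their outputs need not lie in $B\mathcal H$. Replacing $\mathcal E_\infty$ by $\mathcal E$ in Theorem 2 would give agnostic learning of conjunctions in polynomial time at fixed accuracy. The best time we know of for that problem is $2^{\widetilde O(n^{1/3})}$ (Diakonikolas et al., 2025).

### 1.2 Box Properties of the Hypothesis Set

Our second goal is to identify the structure of $\mathcal H$ behind these algorithms.

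**Definition 4** *A cut is a set $\{x:x_i\in I\}$, where $I$ is an open or closed half-line. A $d$-box is an intersection of at most $d$ cuts; in particular $X$ is one. The class $\mathcal P(d,W)$ is the uniform closure of the finite sums $\sum_T\alpha_T1_T$ over $d$-boxes with $\sum_T|\alpha_T|\le W$. The class $\mathcal P_+(d,W)$ is defined in the same way with all $\alpha_T\ge0$.*

When such functions are multiplied, the orders $d$ add and the weights $W$ multiply.

**Theorem 5** *Let $d=\lceil C\log^3(1/\varepsilon)\rceil$. For every $f\in\mathcal H$ and every Borel probability measure $\mu$ on $X$, there are a $d$-box $U$ and a function $P\in\mathcal P(d,n^d)$ such that*

$$\mu(U)\ge n^{-d}\qquad\text{and}\qquad\int_U|f-P|\,d\mu\le\varepsilon\mu(U).$$

**Theorem 6** *Let $0<\tau\le1/4$ and $d=\lceil C\tau^{-13}\rceil$. Let $\mu$ be a Borel probability measure on $X$, and let $h:X\to[-1,1]$ be measurable with $\|h-f\|_{L^\infty_\mu}\le\tau$ for some $f\in\mathcal H$. If $t\in[-1,1]$ and $\int|h-t|\,d\mu\ge13\tau$, then some $d$-box $T$ satisfies*

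$$\Big|\int_T(h-t)\,d\mu\Big|\ge n^{-d}.$$

The set where $|f|$ is large is covered by a few balls in the unknown metric, but most of $\mu$ may lie elsewhere. The proofs show that either a box detects this remaining mass, or its moments are dominated by those of the mass in the balls. In the second case we isolate one ball and suppress each of the others by a power of its distance.

Several ingredients come from earlier work. Following the minority side of a cut is the idea behind the decision tree algorithm of Ehrenfeucht and Haussler (1989). Random coordinate cuts placed relative to medians are used in explainable clustering (Makarychev and Shan, 2022). Bounding an approximation error by a nonnegative low-order function is a form of sandwiching (Bazzi, 2009). Our first algorithm peels off regions as in Rivest (1987), and its guarantee resembles that of Diakonikolas et al. (2019) for Massart noise. The second is a form of level set boosting (Kalai, 2004; Globus-Harris et al., 2023), for which Theorem 6 supplies the weak learning condition.

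### 1.3 Limits of Efficient Learning

Our last goal is to show how much these results depend on the kernel family. Let $\mathcal H^{\rm full}$ be the union of the unit balls for the kernels $\exp\{-|\Gamma(x-x')|^2\}$, where $\Gamma$ is any real matrix with $n$ columns.

A *statistical query algorithm* (Kearns, 1998) sees $\rho$ only by submitting functions $\phi:Z\to[-1,1]$ and receiving $\int\phi\,d\rho$ up to a tolerance $\xi$. On the cube, our algorithms use the sample only through averages of bounded functions.

**Theorem 7** *Suppose a statistical query algorithm makes $M$ queries of tolerance $\xi$. Suppose it achieves $\|f_{\mathbf z}-f_\rho\|^2_{L^2_{\rho_X}}\le1/8$ with probability at least $2/3$, for every $\rho$ on $\{-1,1\}^n\times\{-1,1\}$ in one of the following classes.*

*(a) Noiseless $\rho$ with $f_\rho\in B\mathcal H$. Then $M/\xi^2\ge\frac23\binom nr-1$ whenever $2^r<B^2$.*

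*(b) Noiseless $\rho$ with $f_\rho\in B\mathcal H^{\rm full}$. Then the same bound holds whenever $r+1<B^2$.*

*(c) All $\rho$ with $f_\rho\in3\mathcal H^{\rm full}$. Then $M/\xi^2\ge\exp\{c_0(\log n/\log\log n)^2\}$ for large $n$.*

In this model, part (a) shows that the exponent in Theorem 2 must grow at least like $\log B$. Parts (b) and (c) show that Theorems 2 and 3, respectively, do not extend to full covariances.

Section 2 presents two examples. Section 3 develops the geometric tools, and Section 4 proves Theorems 5 and 6. The algorithms are analyzed in Section 5, and Theorem 7 is proved in Section 6.

## 2. Applications to Regression and Classification: Two Examples

The first example covers the model $y=f_\rho(x)+\text{noise}$, with bounded noise independent of $x$. Proofs of both examples are given at the end of Section 5.

**Example 1** *Let $|y|\le1$ almost surely, and let the conditional variance of $y$ be an unknown constant. In time $n^{C\log^6(B/\varepsilon)}$ one can find $f_{\mathbf z}$ with*

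$$\mathbb E\big[\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2\big]\le\inf_{f\in B\mathcal H}\|f-f_\rho\|^2_{L^\infty_{\rho_X}}+\varepsilon.$$

For the second example let $Y=\{-1,1\}$. Write $\mathcal R$ for the misclassification error and $f_c=\operatorname{sgn}f_\rho$ for the Bayes rule.

**Example 2** *One can find $f_{\mathbf z}$ with $\mathbb E[\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)]\le\varepsilon$*

*(1) in time $n^{(B/\varepsilon)^C}$, if $f_\rho\in B\mathcal H$, with no margin or noise condition;*

*(2) in time $n^{C\log^6(B/\varepsilon)}$, if $yf(x)\ge1$ almost surely for some $f\in B\mathcal H$.*

These are statements about complexity. The constants are large, and the sample sizes far exceed what suffices with unlimited computation. We do not determine the right power of the logarithm in Theorem 2, nor whether quasi-polynomial time is possible in Theorem 3.

## 3. Reducing to a Single Ball

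The map $x\mapsto(x_i/\sigma_i)_i$ sends cuts to cuts. In Sections 3 and 4 we may therefore take $K(x,x')=e^{-|x-x'|^2}$ and fix $f$ with $\|f\|_K\le1$, so that $|f|\le1$. This is the only use of the diagonal form of the kernels. Write $K_c=K(c,\cdot)$, and for $0<\tau\le1/4$ set

$$G=\{x:|f(x)|\ge\tau\},\qquad R^2=\log(3/\tau^2),\qquad N=\lceil4\cdot10^4R^2\rceil.\tag{1}$$

Note that $R\ge1$ and $2^{-N}\le e^{-17R^2}$. We first cover $G$ by the perceptron argument of Novikoff (1962).

**Lemma 8** *There are $k\le e^{R^2}$ centers $c_1,\dots,c_k$ and signs such that $F=\sum_j\pm K_{c_j}$ satisfies $F(x)\operatorname{sgn}f(x)\ge1$ on $G$. Every point of $G$ is within distance $R$ of a center.*

**Proof** Start from $F=0$. While some $x\in G$ violates the inequality, add $\operatorname{sgn}f(x)K_x$ to $F$. After $k$ steps, $\langle F,f\rangle_K\ge k\tau$ and $\|F\|_K^2\le3k$. Hence $k\le3/\tau^2$. At the end, every $x\in G$ has $K(c_j,x)\ge1/k\ge e^{-R^2}$ for some $j$. ■

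Next we approximate $f$ around an arbitrary point, with an error bound valid on all of $X$.

**Lemma 9** *For every $c\in X$ there are $P\in\mathcal P(2N,(5n)^{2N})$ and $Q\in\mathcal P_+(N,(2n)^N)$ such that*

$$|f-P|\le3Q,\qquad Q(x)\le\min\{n,\,6|x-c|^2/N\}^N.$$

**Proof** We can write $f(x)=\mathbb E[\varphi(\omega)e^{\mathrm i\langle\omega,x\rangle}]$, where $\omega$ is centered Gaussian with covariance $2I$ and $\mathbb E|\varphi|^2\le1$. By Hölder's inequality, every derivative of order $s$ along unit vectors is bounded by

$$(\mathbb E\,\omega_1^{2s})^{1/2}=\sqrt{(2s)!/s!}\le2^s\sqrt{s!}.$$

Let $p$ be the Taylor polynomial of $f(c+\cdot)$ of degree $2N-1$, and put $r^2=N/6$. Then

$$|f(c+w)-p(w)|\le\frac{4^N|w|^{2N}}{\sqrt{(2N)!}}\le\Big(\frac{2e|w|^2}N\Big)^N\le\Big(\frac{|w|^2}{r^2}\Big)^N.$$

Let $w_i(x)$ be $x_i-c_i$ clipped to $[-r,r]$, and define $P=p(w)$ and $Q=(|w|^2/r^2)^N$. If $w\ne x-c$, then $Q\ge1$, so $|f(x)-f(c+w)|\le2Q$. This gives $|f-P|\le3Q$. The bound on $Q$ is immediate.

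Integrating over level sets gives $w_i\in\mathcal P(1,2r)$ and $w_i^2/r^2\in\mathcal P_+(1,2)$. Hence $Q\in\mathcal P_+(N,(2n)^N)$, and the weight of $P$ is at most

$$\sum_{s<2N}\frac{(4nr)^s}{\sqrt{s!}}\le e^{r^2/2}(4n)^{2N}\le(5n)^{2N}.\qquad■$$

For $a\ne b$, the *random cut from $b$ towards $a$* is $S=\{x:|x_i-a_i|<|x_i-b_i|\}$, where the coordinate $i$ is drawn with probability $(a_i-b_i)^2/|a-b|^2$. For all $x,c\in X$, summing over the coordinates in the event below gives

$$\Pr\Big\{|x_i-c_i|\ge\frac{|a_i-b_i|}2\Big\}\le\frac{4|x-c|^2}{|a-b|^2}.\tag{2}$$

For the rest of this section, $\mu_1,\dots,\mu_k$ are finite measures, with $\mu_j$ concentrated within distance $R$ of $c_j$. Given a probability vector $\pi$, we call $b\in X$ a *$\pi$-median* if both $\{j:c_{j,i}\le b_i\}$ and $\{j:c_{j,i}\ge b_i\}$ have $\pi$-mass at least $1/2$ for every coordinate $i$.

**Lemma 10** *Let $b$ be a $\pi$-median and $\lambda\ge0$. If $|c_l-b|^2\ge128R^2e^\lambda$, then some cut $S$ satisfies*

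$$\mu_l(S)\ge\tfrac{15}{16}\mu_l(X),\qquad\pi\{j:\mu_j(S)\le e^{-\lambda}\mu_j(X)\}\ge\tfrac7{16}.$$

**Proof** Use the random cut from $b$ towards $a=c_l$. Let $\delta_j(i)$ be the fraction of $\mu_j$ on which $|x_i-c_{j,i}|\ge|a_i-b_i|/2$, with $\delta_j=0$ if $\mu_j=0$. By (2), $\mathbb E\delta_j\le e^{-\lambda}/32$. So we can fix a coordinate $i$ of positive probability with

$$\delta_l(i)+\sum_j\pi_j\delta_j(i)\le e^{-\lambda}/16.$$

The first claim follows from $\mu_l(X\setminus S)\le\delta_l(i)\mu_l(X)$.

The indices with $(c_{j,i}-b_i)(a_i-b_i)\le0$ have $\pi$-mass at least $1/2$, and each satisfies $\mu_j(S)\le\delta_j(i)\mu_j(X)$. The indices with $\delta_j(i)>e^{-\lambda}$ have $\pi$-mass at most $1/16$. This gives the second claim. ■

The following proposition is the central step. It offsets the growth of $Q$, which can reach $n^N$, using a number of cuts independent of $n$.

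**Proposition 11** *Let $\bar\mu=\sum_j\mu_j\ne0$ and $\Lambda=\lceil40\log(2k)\rceil$. There are a $5N\Lambda^2$-box $U$ and a point $c$ such that $\bar\mu(U)\ge(2n)^{-N\Lambda^2}\bar\mu(X)$ and, for all $j$,*

$$\mu_j(U)\le\min\{2n,t_j\}^{-N}\bar\mu(U),\qquad t_j:=\max\Big\{1,\frac{|c_j-c|^2}{1400R^2}\Big\}.\tag{3}$$

**Proof** Put $s=20N\Lambda$ and $\lambda_p=\Lambda^p$. Let $p^*\ge0$ be the largest integer with $\lambda_{p^*}\le\log(2n)$. Starting from $U=X$, we run stages $p=p^*,\dots,0$, each consisting of rounds.

In stage $p$, set $\lambda=\lambda_p$ and $\theta=1/(s\lambda)$, and consider the potential

$$\Psi=\sum_j\big(\mu_j(U)/\bar\mu(U)\big)^\theta\in[1,k].$$

To begin a round, let $\pi_j$ be proportional to $\mu_j(U)^\theta$ and take a $\pi$-median $b$. Look for an index $l$ with

$$|c_l-b|^2\ge128R^2e^\lambda\qquad\text{and}\qquad\mu_l(U)\ge e^{-s\lambda/10}\bar\mu(U).\tag{4}$$

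If there is none, the stage ends, and we record the current box $U_p$ and median $b_p$. Otherwise keep $\pi$, $b$ and $l$ fixed, and apply Lemma 10 $s$ times, each time to the measures restricted to the current box. The resulting box $U'$ replaces $U$.

*Each round lowers the potential.* Since $\lambda\ge1$,

$$\bar\mu(U')\ge(15/16)^s\mu_l(U)\ge e^{-s\lambda/5}\bar\mu(U).\tag{5}$$

Let $\ell_j\le s$ count the cuts of the round for which $j$ belongs to the index set in Lemma 10. Then $\mu_j(U')\le e^{-\lambda\ell_j}\mu_j(U)$ and $\sum_j\pi_j\ell_j\ge7s/16$. By convexity of the exponential,

$$\frac{\sum_j\mu_j(U')^\theta}{\sum_j\mu_j(U)^\theta}\le\sum_j\pi_je^{-\ell_j/s}\le1-\tfrac7{16}(1-e^{-1})\le e^{-3/10}.$$

Together with (5), this shows that a round multiplies $\Psi$ by at most $e^{-1/10}$.

Passing to the next stage increases $\theta$, so it does not increase $\Psi$. All stages together therefore have at most $10\log k\le\Lambda/4$ rounds. The final box $U$ uses at most $s\Lambda/4=5N\Lambda^2$ cuts. By (5),

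$$\bar\mu(U)\ge e^{-N\Lambda^2\lambda_{p^*}}\bar\mu(X)\ge(2n)^{-N\Lambda^2}\bar\mu(X).$$

*Later stages preserve earlier gains.* The rounds after stage $p$ have $\lambda\le\lambda_p/\Lambda$, so (5) gives $\bar\mu(U)\ge e^{-s\lambda_p/20}\bar\mu(U_p)$. Since no index satisfied (4) at the end of stage $p$,

$$|c_j-b_p|^2\ge128R^2e^{\lambda_p}\quad\Longrightarrow\quad\mu_j(U)<e^{-s\lambda_p/20}\bar\mu(U)=e^{-N\lambda_{p+1}}\bar\mu(U).\tag{6}$$

Let $c$ be a center $c_j$ for which $\mu_j(U)$ is largest. Its mass is at least $\bar\mu(U)/k\ge e^{-\Lambda}\bar\mu(U)$. So (6) forces $|c-b_p|^2<128R^2e^{\lambda_p}$ for every $p$. By the triangle inequality, the conclusion of (6) holds whenever $|c_j-c|^2\ge512R^2e^{\lambda_p}$.

If $t_j=1$, then (3) is trivial. Otherwise take the largest $p\in\{0,\dots,p^*\}$ with $e^{\lambda_p}\le et_j$. As $512e\le1400$, the conclusion of (6) applies to this $p$. By maximality, $e^{\lambda_{p+1}}\ge\min\{2n,t_j\}$, which gives (3). ■

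## 4. Gaussian Kernels Have the Box Properties

Both proofs use the following consequence of linearity. If $\mu(T)\le\alpha\mu(T\cap G)+\eta$ for all $d$-boxes $T$, then

$$\int Q\,d\mu\le\alpha\int_GQ\,d\mu+\eta W\qquad\text{for all }Q\in\mathcal P_+(d,W).\tag{7}$$

**Proof of Theorem 5.** Take $\tau=\varepsilon/2$ in (1). If $G$ is empty, use $U=X$ and $P=0$. Otherwise let $k$ and $\Lambda$ be as above, and put

$$d_0=5N\Lambda^2+N,\qquad\eta=\tfrac13\tau^2(2n)^{-N\Lambda^2-N}.$$

If some $d_0$-box $U$ has $\mu(U)\ge\eta$ and $\mu(U\cap G)\le\tau\mu(U)$, then $\int_U|f|\,d\mu\le2\tau\mu(U)$, and we take $P=0$.

Suppose there is no such box. Then $\mu(G)>\tau$, and every $d_0$-box satisfies $\mu(T)\le\mu(T\cap G)/\tau+\eta$. Use Lemma 8 to split the restriction of $\mu$ to $G$ into measures $\mu_j$ as in Section 3. Proposition 11 gives $U$ and $c$, with $\mu(U)\ge\tau(2n)^{-N\Lambda^2}$. Take $P$ and $Q$ from Lemma 9 at this point $c$.

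Within distance $R$ of $c_j$ we have $|x-c|^2\le2802R^2t_j$, hence $6|x-c|^2/N\le t_j/2$. There $Q\le2^{-N}\min\{2n,t_j\}^N$, so (3) yields

$$\int_{U\cap G}Q\,d\mu\le k2^{-N}\mu(U)\le\tfrac13\tau^2\mu(U).$$

Applying (7) to $1_UQ\in\mathcal P_+(d_0,(2n)^N)$, we obtain

$$\int_U|f-P|\,d\mu\le3\int_UQ\,d\mu\le\tau\mu(U)+3\eta(2n)^N\le2\tau\mu(U).$$

Finally, $N$ and $\Lambda$ are $O(\log(1/\varepsilon))$ and $n\ge2$. In both cases the order, mass and weight therefore have the stated bounds. ■

Theorem 6 needs a different argument when $t$ is near zero. For that case we build a bounded test function.

**Lemma 12** *For every Borel probability measure $\mu$, there is a function $g:X\to\{-1,1\}$, determined by membership in at most $C\tau^{-13}$ cuts, with $\int fg\,d\mu\ge\int|f|\,d\mu-4\tau$.*

**Proof** Take $F$ and the centers from Lemma 8. Put $\zeta=e^{-R^2}/(120R^2)$, and let $[u]$ denote $u$ clipped to $[-1/\zeta,1/\zeta]$. For centers $a\ne b$ define

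$$\psi_{ab}(x)=\sum_{i:\,a_i\ne b_i}\frac{(a_i-b_i)^2}{|a-b|^2}\Big[\frac{x_i-b_i}{a_i-b_i}\Big],$$

and let $\psi(x)$ be the vector of these numbers. Since $|u-[u]|\le\zeta u^2$,

$$\big||a-b|^2\psi_{ab}(x)-\langle a-b,x-b\rangle\big|\le\zeta|x-b|^2.$$

We claim that $f$ has the same sign at any $x,x'\in G$ with $\|\psi(x)-\psi(x')\|_\infty\le\zeta$. Choose centers $b,b'$ within distance $R$ of $x,x'$, respectively. For every center $a$,

$$|\langle a-b,x'-x\rangle|\le\zeta\big(|a-b|^2+|x-b|^2+|x'-b|^2\big).\tag{8}$$

Let $D=|b-b'|$. If $D>3R$, then (8) with $a=b'$ gives $D^2/3<D^2-2RD\le3\zeta D^2$, which is false. Thus $|x'-b|\le4R$.

For a center $a$, write $v=|x-a|^2$ and $w=2\langle a-b,x'-x\rangle$. By (8),

$$|w|\le2\zeta(2v+19R^2)\le v/2+1.$$

With $\kappa=K(b,x')/K(b,x)$ we have $K(a,x')/\kappa=e^{w-v}$. Therefore

$$|K(a,x')/\kappa-K(a,x)|\le|w|e^{|w|-v}\le2\zeta(2v+19R^2)e^{1-v/2}\le112\zeta R^2.$$

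Summing over the centers gives $|F(x')/\kappa-F(x)|<1$. The claim now follows from Lemma 8.

Draw $i$ as in the random cut from $b$ towards $a$, and draw $u$ uniformly from $[-1/\zeta,1/\zeta]$. The cut $S=\{x:(x_i-b_i)/(a_i-b_i)>u\}$ satisfies $\psi_{ab}(x)=\zeta^{-1}\mathbb E[2\cdot1_S(x)-1]$. For each pair $(a,b)$, average $\lceil8\zeta^{-4}\log(2e^{2R^2}/\tau)\rceil$ independent copies to obtain an estimate $\hat\psi$. This uses $O(\tau^{-12}\log^5(1/\tau))$ cuts in total. By Hoeffding's inequality and Fubini's theorem, the cuts can be fixed so that $\|\hat\psi-\psi\|_\infty\le\zeta/2$ outside a set of measure at most $\tau$.

Set $g(x)=1$ if some $x'\in G$ with $f(x')>0$ has $\|\hat\psi(x)-\psi(x')\|_\infty\le\zeta/2$. Set $g(x)=-1$ otherwise. By the claim, $g=\operatorname{sgn}f$ on $G$ outside the exceptional set. That set and $X\setminus G$ each contribute at most $2\tau$ to $\int(|f|-fg)\,d\mu$. ■

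**Proof of Theorem 6.** Let $d\nu=(h-t)\,d\mu$.

*Case 1: $|t|\le3\tau$.* Here $|h-t-f|\le4\tau$ almost everywhere. The function of Lemma 12 thus satisfies

$$\int g\,d\nu\ge\int|f|\,d\mu-8\tau\ge\int|h-t|\,d\mu-12\tau\ge\tau.$$

Its $d_0\le C\tau^{-13}$ cuts partition $X$ into at most $2^{d_0}$ boxes on which $g$ is constant. One of these $d_0$-boxes has $|\nu(T)|\ge\tau2^{-d_0}$.

*Case 2: $|t|>3\tau$.* Put

$$d_1=2N(k+1),\qquad W=4^{kN}(5n)^{2N},\qquad\eta=e^{-16R^2}/W.$$

Since $kN=O(\tau^{-3})$, it suffices to find a $d_1$-box with $|\nu(T)|>\eta$. Assume there is none. As $|h|\le2\tau$ almost everywhere outside $G$, every $d_1$-box satisfies

$$3\tau\mu(T)\le\int_T|h|\,d\mu+\eta\le2\tau\mu(T)+\mu(T\cap G)+\eta.\tag{9}$$

So (7) applies, with constants $1/\tau$ and $\eta/\tau$.

Fix $c\in X$. We show that $\int K_c\,d\nu$ is small. Call $j$ *far* if $\Delta_j=|c_j-c|\ge32R$. For each far $j$, let $q_j(x)$ be the probability that at least $N$ of $2N$ independent random cuts from $c_j$ towards $c$ contain $x$. Then $q_j\in\mathcal P_+(2N,4^N)$. By (2) and a union bound over sets of $N$ cuts,

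$$q_j(x)\le\Big(\frac{16|x-c_j|^2}{\Delta_j^2}\Big)^N,\qquad1-q_j(x)\le\Big(\frac{16|x-c|^2}{\Delta_j^2}\Big)^N.$$

Let $q$ be the product of the $q_j$ over all far $j$. If $|x-c|\le4R$, then $1-q(x)\le k4^{-N}$. Otherwise $K_c(x)\le e^{-16R^2}$. Hence $(1-q)K_c\le e^{-16R^2}$ everywhere.

Apply Lemma 9 to the unit-norm function $K_c$ at the point $c$, obtaining $P$ and $Q$. Within distance $R$ of a far center, $qQ\le(384R^2/N)^N$. Within distance $R$ of any other center, $Q\le(6\cdot33^2R^2/N)^N$. Thus $qQ\le2^{-N}$ on $G$, and (7) and (9) give

$$\int qQ\,d\mu\le(2^{-N}+\eta W)/\tau.$$

Because $qP\in\mathcal P(d_1,W)$ and $|h-t|\le2$,

$$\Big|\int K_c\,d\nu\Big|\le\eta W+2e^{-16R^2}+6\int qQ\,d\mu\le\frac{15e^{-16R^2}}\tau\le\frac{\tau^4}2.$$

This holds for every $c$. As in Lemma 8 of Ying and Zhou (2007), the reproducing property transfers the bound to the unit ball:

$$\Big|\int f\,d\nu\Big|\le\Big(\iint K\,d\nu\,d\nu\Big)^{1/2}\le\tau^2.$$

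With $u=\|h-t\|_{L^2_\mu}$ it follows that

$$u^2=\int(h-f)\,d\nu+\int f\,d\nu-t\nu(X)\le\tau u+2\tau^2.$$

Hence $u\le2\tau$, contradicting $\int|h-t|\,d\mu\ge13\tau$. ■

## 5. Algorithms and Error Bounds

Both algorithms work in rounds and draw $m$ fresh samples in each round. On $m$ points the $d$-boxes have at most $(2n(m+1))^d$ distinct traces, and representatives can be listed by sorting each coordinate. The sample error is controlled by a standard estimate, proved in Appendix A.

**Lemma 13** *Fix a measurable set $A\subseteq X$, a measurable function $\phi:Z\to[-4,4]$, a normalized loss $V$, and $d,W\ge1$. With probability at least $1-\delta$, the sample means of all the functions*

$$1_U(x)\phi(x,y)\qquad\text{and}\qquad1_{A\cap U}(x)V(y,P(x)),$$

*where $U$ is a $d$-box and $P\in\mathcal P(d,W)$, are within $CW\sqrt{(d\log(nm)+\log(1/\delta))/m}$ of their expectations.*

### 5.1 Peeling off Boxes

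**Proof of Theorem 2.** It suffices to obtain the bound with $2\varepsilon$. Let $d$ be the value in Theorem 5 for accuracy $\varepsilon/(8B)$. Put

$$W=Bn^d,\qquad\beta=\varepsilon n^{-d}/16,\qquad\xi=\varepsilon\beta/32.$$

The algorithm maintains the set $A$ on which $f_{\mathbf z}$ is still undefined, initially $A=X$. Write

$$p(U)=\rho_X(A\cap U),\qquad e(U,P)=\int_{(A\cap U)\times Y}V(y,P(x))\,d\rho,$$

and let $\hat p,\hat e$ be their sample versions. A round has three steps.

1. If $\hat p(X)\le\varepsilon/4$, or $2/\beta$ rounds have been completed, set $f_{\mathbf z}=0$ on $A$ and stop.
2. Over $d$-boxes $U$ with $\hat p(U)\ge\beta$ and $P\in\mathcal P(d,W)$, minimize $\hat e(U,P)/\hat p(U)$ to within $\varepsilon/8$.
3. Set $f_{\mathbf z}=P$ on $A\cap U$, and replace $A$ by $A\setminus U$.

By Lemma 13, some $m=n^{O(d)}$ makes all estimates in all rounds accurate to within $\xi$, except with probability $\varepsilon/(W+1)$. The loss of the output never exceeds $W+1$, so the exceptional event costs at most $\varepsilon$ in expectation. Assume it does not occur.

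Fix $f\in B\mathcal H$ with $v=\mathcal E_\infty(f)\le1$. This restriction is harmless because $\mathcal E_\infty(0)\le1$. In Step 2 we have $\rho_X(A)\ge\varepsilon/8$. Apply Theorem 5 to $f/B$ and $\rho_X(\cdot\,|A)$, and multiply the approximant by $B$. Since $V$ is 1-Lipschitz, we obtain a pair with

$$p(U)\ge2\beta,\qquad e(U,P)\le(v+\varepsilon/8)\,p(U).$$

This pair is eligible, and $\hat e\le(v+\varepsilon/8)\hat p+3\xi\le(v+\varepsilon/4)\hat p$. The pair actually chosen therefore has $p\ge3\beta/4$ and

$$e\le(v+3\varepsilon/8)p+3\xi\le(v+\varepsilon/2)p.$$

Each round removes mass at least $3\beta/4$, so the limit on rounds is never reached. The final set $A$ has mass at most $\varepsilon/2$. Summing over the disjoint pieces gives $\mathcal E(f_{\mathbf z})\le v+\varepsilon$.

For each $U$, Step 2 minimizes a convex Lipschitz function over an $\ell^1$ ball, with one variable per trace of a box. There are $n^{O(d^2)}$ traces. The projected subgradient method solves these problems in total time $n^{O(d^2)}$. ■

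### 5.2 Boosting on Level Sets

**Proof of Theorem 3.** Replacing $\varepsilon$ by $\varepsilon/2$, we assume $\|f_\rho-f\|_{L^\infty_{\rho_X}}\le\varepsilon/52$ and prove the bound $2\varepsilon$. Here $\mathcal E$ is the least square error. Let $d$ be the value in Theorem 6 for $\tau=\varepsilon/(52B)$, and put $\eta=n^{-d}$ and $\beta=\varepsilon\eta^3/24$.

The algorithm maintains a function $g$ with values in $\eta\mathbb Z\cap[-1,1]$, initially $g=0$. A *move* picks adjacent grid values $t,t'$ and a $d$-box $T$, and changes $g$ to $t'$ on $\{g=t\}\cap T$. In each round, the algorithm makes a move that lowers the empirical error by at least $\beta/2$. It returns $g$ when there is no such move, or after more than $4/\beta$ moves.

By Lemma 13 and a union bound over rounds and pairs $t,t'$, some $m=n^{O(d)}$ estimates the effect of every move to within $\beta/4$, except with probability $\varepsilon/4$. The exceptional event costs at most $\varepsilon$. Outside it, every move made lowers $\mathcal E$ by at least $\beta/4$. Since $\mathcal E(0)\le1$, the algorithm stops for lack of a move.

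Suppose that at this point $\int|g-f_\rho|\,d\rho_X>\varepsilon/2$. There are at most $3/\eta$ level sets of $g$. Those of mass below $\varepsilon\eta/24$ contribute at most $\varepsilon/4$ to the integral. Hence some level set $A=\{g=t\}$ satisfies

$$\rho_X(A)\ge\frac{\varepsilon\eta}{24},\qquad\int_A|f_\rho-t|\,d\rho_X\ge\frac\varepsilon4\rho_X(A).$$

Apply Theorem 6 to $\rho_X(\cdot\,|A)$, the function $f_\rho/B$ and the constant $t/B$. It gives a $d$-box $T$ with

$$\Big|\int_{A\cap T}(f_\rho-t)\,d\rho_X\Big|\ge\eta\rho_X(A).$$

Take $t'=t\pm\eta$ according to the sign of this integral. Since $|f_\rho|\le1$, we have $t'\in[-1,1]$. This move lowers $\mathcal E$ by at least $2\eta^2\rho_X(A)-\eta^2\rho_X(A)\ge\beta$, so the algorithm would not have stopped.

Therefore $\|g-f_\rho\|^2_{L^2_{\rho_X}}\le2\int|g-f_\rho|\,d\rho_X\le\varepsilon$. The running time is $n^{O(d^2)}$. ■

### 5.3 Proofs of the Examples

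**Proof of Example 1.** Let $L(u)=u^2$ for $|u|\le2B$, and $L(u)=4B|u|-4B^2$ otherwise. The loss $V(y,t)=L(y-t)/(4B)$ is normalized. If $v$ is the conditional variance, then for $f\in B\mathcal H$,

$$4B\,\mathcal E_\infty(f)=v+\|f-f_\rho\|^2_{L^\infty_{\rho_X}}.$$

Apply Theorem 2 with accuracy $\varepsilon/(4B)$, and clip the output to $[-1,1]$. Clipping does not increase the loss, and afterwards $4B\,\mathcal E(f_{\mathbf z})=v+\|f_{\mathbf z}-f_\rho\|^2_{L^2_{\rho_X}}$. ■

**Proof of Example 2.** For (1), the excess misclassification error is at most $\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}$. Apply Theorem 3 with accuracy $\varepsilon^2$. For (2), apply Theorem 2 to the hinge loss. This loss is normalized, dominates the misclassification loss, and has $\mathcal E_\infty(f)=0$. ■

## 6. Lower Bounds with Gaussians

We use the orthogonality argument of Blum et al. (1994) in the following form.

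**Lemma 14** *Let $h_1,\dots,h_J:X\to[-1,1]$ be orthogonal in $L^2_\mu$, with $\|h_j\|^2_{L^2_\mu}\ge1/2$. Let $\rho_j$ have marginal $\mu$, labels $\pm1$ and regression function $h_j$. An algorithm that meets the guarantee of Theorem 7 for every $\rho_j$ has $M/\xi^2\ge2J/3-1$.*

**Proof** Let $\rho_0$ have marginal $\mu$ and independent uniform labels. Write a query as $\phi_0(x)+y\phi_1(x)$, so that $|\phi_1|\le1$. Its expectations under $\rho_j$ and $\rho_0$ differ by $\int h_j\phi_1\,d\mu$. By Bessel's inequality, this exceeds $\xi$ in absolute value for at most $\xi^{-2}$ indices.

Let the oracle answer according to $\rho_0$ whenever that is allowed. For each random seed, the run then coincides with the run under $\rho_0$ for all but $M/\xi^2$ indices. The output of that run is accurate for at most one index, because the $h_j$ are at distance at least 1 from each other. Averaging over seeds gives $2J/3\le M/\xi^2+1$. ■

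Recall that the least squared norm of an interpolant of values $\mathbf y$ at distinct points is $\mathbf y^\top[K]^{-1}\mathbf y$, where $[K]$ is the Gram matrix.

**Proof of Theorem 7.** For (a) and (b), apply Lemma 14 to the uniform measure and the parities $\chi_I(x)=\prod_{i\in I}x_i$ with $|I|=r$. It remains to bound their norms.

(a) On $\{-1,1\}$, the function $x_i$ has least squared norm $2/(1-e^{-4/\sigma_i^2})$, and the constant 1 has $2/(1+e^{-4/\sigma_i^2})$. Let $\sigma_i\to0$ for $i\in I$ and $\sigma_i\to\infty$ otherwise. Norms multiply under tensor products, so the least squared norm of $\chi_I$ tends to $2^r$.

(b) The parity $\chi_I$ is a function of $\Gamma x=s\sum_{i\in I}x_i$, which takes $r+1$ values. As $s\to\infty$, their Gram matrix tends to the identity, and the least squared norm tends to $r+1$.

(c) Let $r$ be a large multiple of 4, and let $v$ be uniform on $\{-1,1\}^{r^2}$. For an $r$-element set $I$ of coordinates, put

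$$w_I=\sum_{i\in I}v_i,\qquad h_I(v)=\chi_I(v)\big(1-w_I^2/r^2\big)^{r/4}.$$

Bernoulli's inequality gives $\mathbb Eh_I^2\ge1-\mathbb Ew_I^2/(2r)=1/2$. The Fourier expansion of $h_I$ involves only subsets of $I$ of size at least $r/2$. Hence $h_I$ and $h_{I'}$ are orthogonal when $|I\cap I'|<r/2$. A random $I'$ violates this condition with probability at most $2^rr^{-r/2}$. Greedy selection therefore yields $J\ge(r/4)^{r/2}$ orthogonal functions.

We now realize these functions with norm at most 3. Write $h_I=H(w_I)$, where $w_I$ ranges over the even integers in $[-r,r]$ and $|H(w)|\le e^{-w^2/(4r)}$. Let $D=\lceil\sqrt{2r\log r}\rceil$. Call such an integer *inner* if $|w|\le D$, and *outer* otherwise. Then $\sum_{\rm outer}H(w)^2\le1$.

The function $g_0(u)=3u_1e^{-|u|^2}$ has squared norm $9/2$ for the kernel $e^{-|u-u'|^2}$ on $\mathbb R^2$. It takes every value in $[-1,1]$ on the line $u_2=0$. By interpolation, there is a polynomial $p_1$ of degree at most $D$ with $g_0(p_1(w),0)=H(w)$ for all inner $w$.

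Let $p_2(w)=\prod_{j\ \rm inner}(w-j)$. This polynomial is odd, has degree at most $D+1$, and takes distinct nonzero values at the outer points. Consider the points $(p_1(w),sp_2(w))$, with repetitions removed. As $s\to\infty$, their Gram matrix tends to a block diagonal matrix, with a fixed invertible inner block and an identity outer block. The least squared norm needed to interpolate $H$ therefore has a limit of at most $9/2+1$. For large $s$, some $g$ of norm at most 3 satisfies $g(p_1(w),sp_2(w))=H(w)$ for all $w$.

Let the input $x$ list all multilinear monomials in $v$ of degree at most $D+1$. There are at most $(r^2+1)^{D+1}$ of them. Both $p_1(w_I)$ and $p_2(w_I)$ are linear in $x$, so $h_I=g(\Gamma_Ix)\in3\mathcal H^{\rm full}$ for a matrix $\Gamma_I$ with two rows.

Given a large $n$, choose $r$ to be a sufficiently small constant times $\log^2n/(\log\log n)^3$, rounded to a multiple of 4, and pad $x$ with ones. Then $\log J$ is at least a constant times $(\log n/\log\log n)^2$, and Lemma 14 finishes the proof. ■

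## Appendix A.

**Proof of Lemma 13.** The indicators of $d$-boxes have at most $(2n(m+1))^d$ traces on the sample. Their Rademacher average is therefore at most $r_m=C\sqrt{d\log(nm)/m}$, and that of $\mathcal P(d,W)$ is at most $Wr_m$.

The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) says that composing with 1-Lipschitz maps vanishing at zero at most doubles a Rademacher average. The maps may depend on the sample point. This bounds the average of the class $1_U\phi$ by $Cr_m$, and that of the class $V(y,P(x))-V(y,0)$ by $CWr_m$. The fixed function $V(y,0)$ adds at most $m^{-1/2}$.

Since $0\le V(y,P(x))\le2W$, we have

$$1_UV=\tfrac12\big(V+2W1_U-|V-2W1_U|\big).$$

Contraction for the absolute value, and once more for multiplication by $1_A$, bounds the average of the second class in the lemma by $CWr_m$. Symmetrization and the bounded differences inequality (see Bartlett and Mendelson, 2002) give the stated deviation bound. ■
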